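\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}^k}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\operatorname{avg}_i}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Meta Sparse PCA Below the Quadratic Barrier:\\
$s^{1+\eps}$ Samples per Task from $s^{\Theta(1/\eps)}$ Arbitrary Tasks}
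\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal component supported on $s$ of $p$ variables can be estimated from about $s\log p$ samples, but polynomial-time methods are believed to need about $s^2$. We show that meta-learning removes this barrier for tasks with arbitrary covariance matrices, and we determine the price up to a constant in the exponent. For every fixed $\eps>0$, a semidefinite program that receives $s^{1+\eps}$ samples from each of $s^{2/\eps+O(1)}\log p$ sub-Gaussian tasks captures as much variance, up to $o(1)$, as the best $s$ shared variables. It needs no spiked model, eigengap or incoherence condition. When the tasks have an eigengap and a small support union, we also recover that union and transfer it to a novel task. Conversely, with $s^{1/(2\eps)-O(1)}$ tasks no low-degree polynomial can even detect a shared sparse component. This holds for covariance matrices within $o(1)$ of the spiked model in operator norm. The estimator pools high-order moments of the sampling noise across tasks. The lower bound rests on a way of subtracting Gaussian spikes from a Wishart matrix.
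\end{abstract}

\section{Introduction}
Sparse principal component analysis (PCA) is a standard example of a problem in which computation costs data. If the leading eigenvector of a covariance matrix has $s$ non-zero entries out of $p$, exhaustive search estimates it from $O(s\log p)$ samples \cite{vulei}. Efficient methods for general covariance matrices use about $s^2$ samples \cite{fantope,leivu,kumar}. Under the planted clique hypothesis this exponent cannot be lowered \cite{berthet,wbs}. We ask whether other tasks can pay this cost on behalf of the task of interest.

\paragraph{Practical Applications.} Multi-site imaging and genomic studies produce one covariance matrix per subject or site, each from a modest sample. The same few variables may drive the leading components everywhere. Their loadings, and all the remaining correlations, can still change from one site to the next.

\paragraph{Motivation.} Banerjee and Honorio \cite{bh} introduced meta sparse PCA, in which $m$ auxiliary tasks with $n$ samples each are used to learn a shared support. They apply the $l_1$-penalised Fantope estimator of \cite{fantope,leivu} to the pooled covariance matrix. Their analysis requires the task covariances to average out to nearly one matrix whose principal component (PC) matrix is the target, and that matrix must satisfy an incoherence condition.

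Without such assumptions pooling can point to the wrong variables. Let $J$ and $K$ be disjoint sets of size $s>2$, and let $\Sigma_i=e_{j(i)}e_{j(i)}^T+\frac12P_K$ with $j(i)$ uniform in $J$. Every leading eigenvector is supported in $J$. The mean covariance is $\frac1sP_J+\frac12P_K$, whose leading eigenvectors are supported in $K$.

Distributed and multi-task PCA methods \cite{fan,liuweng} assume equal or close eigenspaces, and tasks large enough to estimate their own eigenspaces. Methods for learning a shared representation \cite{tripuraneni,cck} combine taskwise statistics in structured models. To our knowledge, no earlier method handles arbitrary covariance matrices in polynomial time with polynomially many tasks and $n\le s^{2-\Omega(1)}$.

The closest work in technique is on other problems. Hazan and Ma \cite{hazanma} learn dictionaries improperly through a sum-of-squares relaxation that treats many examples jointly. Moment constraints on residuals drive the clustering and robust estimation algorithms of \cite{hopkinsli,kss}. For a single task, d'Orsi et al.\ \cite{dorsi} show that small perturbations of the observations make sparse PCA harder for low-degree polynomials.

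\begin{table}[ht]
\caption{Notation}
\centering\footnotesize
\begin{tabular}{llll}
\hline
Notation & Description & Notation & Description\\
\hline
$\avg$ & $\frac1m\sum_{i=1}^m$ & $\ip MH$ & $\tr(M^TH)$\\
$\|M\|,\ \|M\|_F$ & Operator and Frobenius norms & $\lambda_l(M)$ & $l$-th largest eigenvalue\\
$M_{K,K}$ & Principal submatrix on $K$ & $P_K$ & Projector onto the coordinates in $K$\\
$\supp(M)$ & $\{j:M_{jj}\ne0\}$ & $x_+$ & $\max\{x,0\}$\\
\hline
\end{tabular}
\end{table}

\paragraph{Contributions.} In Section \ref{sec:model} we define a convex, improper estimator. In Section \ref{sec:aux} we prove that it competes with the best shared support when $n=s^{1+\eps}$ and $m=s^{2/\eps+O(1)}\log p$. This sample size does not depend on $p$, and is within a factor $s^\eps$ of what is needed when the support is known. We then recover the support union under eigengap and sparsity assumptions, with no incoherence condition. In Section \ref{sec:novel} we transfer the support to a novel task. In Section \ref{sec:lower} we prove that low-degree polynomials need $s^{1/(2\eps)-O(1)}$ tasks for the first of these goals, on instances that exhaustive search solves with one task.

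\section{Preliminaries}
\paragraph{Sub-Gaussian Tasks.}
\begin{definition}\label{def:task}
A \emph{task} is the law of a random vector $X\in\R^p$ with $\E e^{u^TX}\le e^{\|u\|_2^2/2}$ for all $u\in\R^p$.
\end{definition}
A task is centred and its covariance satisfies $0\preceq\Sigma\preceq I$. The condition is stronger than the coordinatewise one in \cite{bh}. It is the usual condition under which PCA on $s$ known variables needs only $O(s)$ samples.

\paragraph{Pseudo-Expectations.}
\begin{definition}
Let $D\ge2$ be even, and let $Z$ be a symmetric $p\times p$ matrix of indeterminates. A \emph{pseudo-expectation of degree $D$} is a linear functional $\Lc$ on real polynomials of degree at most $D$ in $Z$, with $\Lc(1)=1$ and $\Lc(q^2)\ge0$ whenever $\deg q\le D/2$.
\end{definition}
We write $\Lc(Z)$ for the matrix with entries $\Lc(Z_{ab})$, and $Z^\alpha$ for a monomial in the entries of $Z$.

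\paragraph{Problem Formulation.} We are given $n$ independent samples from each of $m$ tasks with covariances $\Sigma_1,\dots,\Sigma_m$. Samples of different tasks are independent, and $n$ is even. Unless stated otherwise the tasks are fixed and arbitrary. Throughout, $1\le k<s\le p$. We want $k$ directions for each task that capture as much variance as is possible using one set of $s$ variables common to all tasks.

\section{Our Meta-Learning Model}\label{sec:model}
\subsection{The Predictive Covariance Loss Function}
Let $\F=\{H:0\preceq H\preceq I,\ \tr H=k\}$ be the Fantope. For symmetric $M$, the value $f(M)=\max_{H\in\F}\ip MH$ is the sum of the $k$ largest eigenvalues of $M$. Following \cite{leivu,bh}, we judge $H\in\F$ on task $i$ by its predictive covariance $\ip{\Sigma_i}H$. The benchmark is
\[
\OPT_s=\max_{|J|=s}\ \avg f(P_J\Sigma_iP_J).
\]
Our main upper bound needs no further assumption. For support recovery we impose the two basic assumptions of \cite{bh} on each task.

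\begin{assumption}[Uniqueness]\label{as:gap}
For some $\delta\in(0,1]$, every task has $\lambda_k(\Sigma_i)-\lambda_{k+1}(\Sigma_i)\ge\delta$. Its PC matrix $\Pi_i$ is the projector onto the $k$ leading eigenvectors.
\end{assumption}
\begin{assumption}[Sparsity]\label{as:sparse}
There is a set $J$ with $|J|\le s$ and $\supp(\Pi_i)\subseteq J$ for all $i$.
\end{assumption}
The matrices $\Pi_i$, the location of the gap and the rest of $\Sigma_i$ may all vary freely with $i$.

\subsection{The Improper Objective Function}
Let $S_i$ and $S_i'$ be the uncentred sample covariance matrices of the two halves of the sample of task $i$. A bar denotes clipping of every entry to $[-2,2]$. The difference $W_i=\bar S_i-\bar S_i'$ is observable and consists of noise alone. Fix an even $D$, and put $\rho=c_Dn^{-D}$ for a large enough constant $c_D$.

\begin{definition}
The \emph{pooled noise set} $\Z$ consists of all tuples $(Z_1,\dots,Z_m)=(\Lc_1(Z),\dots,\Lc_m(Z))$, where $\Lc_1,\dots,\Lc_m$ are pseudo-expectations of degree $D$ such that
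\begin{equation}\label{eq:constraint}
\bigl|\avg\Lc_i(Z^\alpha)-\avg W_i^\alpha\bigr|\le\rho\quad\text{for every monomial of degree exactly }D.
\end{equation}
\end{definition}
Our estimator is
\begin{equation}\label{eq:est}
(\hat H_1,\dots,\hat H_m)\in\arg\max_{H_1,\dots,H_m\in\F}\ \min_{(Z_i)\in\Z}\ \avg\ip{\bar S_i-Z_i}{H_i}.
\end{equation}
It is improper because the $\hat H_i$ need not be sparse. It uses neither $s$ nor the distribution of the noise.

The set $\Z$ is a projection of a bounded, strictly feasible spectrahedron of size $mp^{O(D)}$. Boundedness follows from \eqref{eq:constraint} for pure powers, and a small Gaussian perturbation of $(W_i)$ is strictly feasible. Thus \eqref{eq:est} can be solved to accuracy $\xi$ in time polynomial in $m$, $n$, $p^D$ and $\log(1/\xi)$. We treat such programs as solved exactly, since $\xi$ enters our inequalities only additively.

\section{Estimation and Support Union Recovery for the Auxiliary Tasks}\label{sec:aux}
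The $l_1$ penalty corresponds to replacing $\Z$ by a cube of side about $n^{-1/2}$. That cube contains matrices whose $s\times s$ blocks have norm about $s/\sqrt n$, which is the source of the requirement $n\gtrsim s^2$. The next lemma shows that $\Z$ is much smaller. We write $C_D$ for constants that depend only on $D$.

\begin{lemma}\label{lem:key}
If $m\ge n^D\log p$, then with probability at least $1-p^{-2}$ both of the following hold.
\begin{enumerate}
\item The true noise $E_i=\bar S_i-\Sigma_i$ satisfies $(E_i)\in\Z$.
\item For all $(Z_i)\in\Z$ and all $K$ with $|K|=r\le n$, we have $\avg\|(Z_i)_{K,K}\|^D\le C_D\,r\,(r/n)^{D/2}$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
If $m\ge n^D\log p$, then with probability at least $1-p^{-2}$, simultaneously for all $s$,
\[
\avg\ip{\Sigma_i}{\hat H_i}\ \ge\ \OPT_s-C_D\,k\,s^{1/D}\sqrt{s/n}.
\]
Under Assumption \ref{as:gap}, on the same event and for every $J$ with $|J|=s$,
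\[
\avg\|\hat H_i-\Pi_i\|_F^2\le\frac2\delta\Bigl(\avg\ip{P_{J^c}}{\Pi_i}+C_D\,k\,s^{1/D}\sqrt{s/n}\Bigr).
\]
\end{theorem}

\begin{remark}\label{rem:rate}
Fix $k$ and $\eps\in(0,1]$. Take $n\asymp s^{1+\eps}$, and let $D$ be the least even integer above $2/\eps$. Then the error term tends to zero as $s\to\infty$, and $m=O(s^{2/\eps+6}\log p)$ tasks suffice. No method works with $n=o(s)$, whatever $m$ is. Indeed, if $J$ is known and the components are drawn independently inside $\R^J$, the other tasks are uninformative and the single-task lower bound of \cite{vulei} applies.
\end{remark}

For support recovery, call $w_j=\avg(\Pi_i)_{jj}$ the \emph{weight} of variable $j$. The support union is $\{j:w_j>0\}$.

\begin{theorem}[Support Union Recovery]\label{thm:support}
Fix $k$, $\delta$, $\eps\in(0,1]$ and $A\ge2$, and let $D$ be the least even integer with $D\ge3(A+4)/\eps$. Let Assumptions \ref{as:gap} and \ref{as:sparse} hold, with $s\ge s_0(k,\delta,\eps,A)$, $n\ge s^{1+\eps}$ and $m\ge n^D\log p$. There is an algorithm, running in time polynomial in $m$, $n$ and $p^D$, whose output satisfies
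\[
\{j:w_j\ge s^{-A}\}\ \subseteq\ \hat J\ \subseteq\ \{j:w_j>0\}
\]
with probability at least $1-2p^{-2}$. In particular, it recovers the support union exactly if every non-zero weight is at least $s^{-A}$.
\end{theorem}

The oracle inequality also holds when the tasks share an unknown subspace instead of a set of variables.

\begin{proposition}\label{prop:subspace}
Omit the clipping, take $\rho=n^{-D/2}p^{-D}$, and let $m\ge C_Dp^{4D+2}$. Then the first claim of Theorem \ref{thm:oracle} holds with $\OPT_s$ replaced by the maximum of $\avg f(P\Sigma_iP)$ over all orthogonal projectors $P$ of rank $s$.
\end{proposition}

\subsection{Sketch of Proof for Theorems \ref{thm:oracle} and \ref{thm:support}}
Full proofs are in Appendix \ref{app:proofs}. The quantity $\|Z_{K,K}\|^D$ is at most $\tr(Z_{K,K}^D)$, which is a linear function of the monomials of degree $D$. Hence the $p^{O(D)}$ constraints \eqref{eq:constraint} control all sets $K$ at once. For a single task the monomials fluctuate too much for this to help, but their averages over many tasks concentrate. This gives Lemma \ref{lem:key}, and Theorem \ref{thm:oracle} follows from optimality in \eqref{eq:est}.

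An average error bound can miss variables that matter only to rare tasks, or whose loadings lie below the noise level. The proof of Theorem \ref{thm:support} handles both in four steps.
\begin{enumerate}
\item A weighted form of \eqref{eq:est} finds $O(s\log s)$ variables that are adequate for all but an $O(s^{-A-3})$ fraction of the tasks.
\item On supersets of these variables we build nearly unbiased estimates of the restricted PC matrices.
\item Forward selection adds the missing variables.
\item Thresholding removes the superfluous ones.
\end{enumerate}

\section{Estimation for the Novel Task}\label{sec:novel}
Now let the $m$ auxiliary tasks and a novel task be drawn independently from one distribution over tasks. Suppose Assumptions \ref{as:gap} and \ref{as:sparse} hold almost surely with a fixed $J$. Let $\Pi$ be the PC matrix of the novel task. Let $\hat\Pi$ be obtained by ordinary PCA of its $n_0$ samples on the variables in $\hat J$.

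\begin{theorem}[Novel Task]\label{thm:novel}
Under the conditions of Theorem \ref{thm:support}, with probability at least $1-3p^{-2}$ over the auxiliary tasks and their samples,
\[
\E\|\hat\Pi-\Pi\|_F^2\le C_{k,\delta}\Bigl(\frac s{n_0}+s^{1-A}\Bigr),
\]
where the expectation is over the novel task and its samples.
\end{theorem}
Thus the novel task needs $O(s)$ samples and one eigendecomposition.

\section{A Lower Bound on the Number of Tasks}\label{sec:lower}
In the spiked model $\Sigma_i=I+v_iv_i^T$ with $v_i\sim N(0,P_J/s)$, the pooled diagonal reveals $J$ once $mn\gtrsim s^2\log p$. One might therefore suspect that the exponent $1/\eps$ in Remark \ref{rem:rate} comes from our method. The next theorem shows that, for low-degree polynomials, a vanishing perturbation of the spiked model already forces it.

\begin{theorem}[Low-Degree Lower Bound]\label{thm:lower}
Fix $\eps\in(0,1/10]$, let $s\ge s_0(\eps)$, and put $p=s\lceil s^{\eps+\eps^2}\rceil$. There are distributions $\mu_0$ and $\mu_J$, for $|J|=s$, on $p\times p$ covariance matrices with the following properties.
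\begin{enumerate}
\item Under $\mu_0$, $\Sigma=I+\Xi$. Under $\mu_J$, $\Sigma=I+vv^T+\Xi$ with $v\sim N(0,P_J/s)$. In both cases $\Xi\succeq0$, and $\|\Xi\|\le Cs^{-\eps^5}$ with probability at least $1-2e^{-p}$.
\item Let $\mathbb Q$ be the law of $n$ samples from each of $N(0,\Sigma_1),\dots,N(0,\Sigma_m)$, where the $\Sigma_i$ are drawn independently from $\mu_0$. Define $\mathbb P$ in the same way from $\mu_J$, with one uniformly random $J$. If
\[
n\le s^{1+\eps}\qquad\text{and}\qquad m\le s^{1/(2\eps)-4},
\]
then every polynomial $\phi$ of degree at most $s^{\eps^2/4}$ in the $mnp$ observed numbers satisfies
\[
|\E_{\mathbb P}\phi-\E_{\mathbb Q}\phi|\le C_\eps\,s^{-\eps/2}\sqrt{\Var_{\mathbb Q}\phi}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $k=1$. With high probability, $\OPT_s\ge2-o(1)$ under $\mathbb P$, while under $\mathbb Q$ every $H$ has predictive covariance $1+o(1)$. Any learner that comes within $1/2$ of $\OPT_s$, proper or not, therefore distinguishes $\mathbb P$ from $\mathbb Q$: fit it on half of each sample and evaluate it on the other half. After dividing the observations by $\sqrt3$, these tasks satisfy Definition \ref{def:task} with high probability. Theorems \ref{thm:oracle} and \ref{thm:lower} thus concern the same problem, and they place the exponent of $m$ between $1/(2\eps)-4$ and $2/\eps+6$.

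Failure of low-degree polynomials is a standard form of evidence for computational hardness \cite{kwb}. It is not a proof of hardness against all polynomial-time algorithms.
\end{remark}

\subsection{Sketch of Proof for Theorem \ref{thm:lower}}
Under $\mu_0$, $\Xi$ is a scaled Wishart matrix. Adding a Gaussian spike with covariance $uI+t(P_J-\frac spI)$ changes each cumulant by a polynomial in $(u,t)$. The sparse spike corresponds to large $u$ and $t$. By Lagrange extrapolation, its low-order contributions are cancelled by an integer combination of weak spikes with small $u$ and $t$. Some of these integers are negative. Lemma \ref{lem:subtract} shows that the corresponding spikes can be removed from the Wishart matrix, leaving a true probability distribution on positive semi-definite matrices. The resulting moment generating function is explicit, which lets us control high degrees.

\section{Future Studies}
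Three questions remain. The exponents in our two bounds differ by a factor of about four. The hard instances have approximately sparse components, so we have not shown that $s^{\Omega(1/\eps)}$ tasks are needed under the exact Assumption \ref{as:sparse}. Finally, the programs have size $mp^{O(1/\eps)}$ and we have not implemented them. A practical version of \eqref{eq:est} would be valuable.

\appendix
\section{Technical Desiderata}
The first lemma is the standard covariance bound of \cite[Theorem 5.39 and Remark 5.40]{vershynin}, with its tail integrated.

\begin{lemma}\label{lem:cov}
Let $S$ be the sample covariance of $\nu$ samples of a task with covariance $\Sigma$. If $U$ has $r$ orthonormal columns and $q\ge1$, then
$(\E\|U^T(S-\Sigma)U\|^q)^{1/q}\le C_q(\sqrt{r/\nu}+r/\nu)$.
In particular, $\E|S_{ab}-\Sigma_{ab}|^q\le C_q\nu^{-q/2}$.
\end{lemma}

\begin{lemma}\label{lem:jensen}
Let $\Lc$ be a pseudo-expectation of degree $D$, and let $Y=U^TZU$ for a real matrix $U$. Then $\|\Lc(Y)\|^D\le\Lc(\tr Y^D)$.
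\end{lemma}
\begin{proof}
Let $u$ be a unit eigenvector of $\Lc(Y)$ with eigenvalue $\mu$. The univariate polynomial $y^D-\mu^D-D\mu^{D-1}(y-\mu)$ is non-negative, so it equals $\sum_lq_l(y)^2$ with $\deg q_l\le D/2$. Hence
\[
u^TY^Du-\mu^D-D\mu^{D-1}(u^TYu-\mu)=\sum_l\|q_l(Y)u\|_2^2 .
\]
Applying $\Lc$ gives $\Lc(u^TY^Du)\ge\mu^D$. Now sum over an orthonormal eigenbasis.
\end{proof}

For a task, let $g(K)=f(\Sigma)-f(P_K\Sigma P_K)$ be the variance lost by using only the variables in $K$. It lies in $[0,k]$ and is non-increasing in $K$. Part 1 of the next lemma is the curvature lemma of \cite{fantope}.

\begin{lemma}\label{lem:geometry}
Suppose $0\preceq\Sigma\preceq I$ satisfies Assumption \ref{as:gap}, with PC matrix $\Pi$.
\begin{enumerate}
\item For $H\in\F$, we have $\ip\Sigma{\Pi-H}\ge\delta(k-\ip\Pi H)\ge\frac\delta2\|\Pi-H\|_F^2$.
\item For every $K$, we have $g(K)\le\ip{P_{K^c}}\Pi$.
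\item If $\supp(\Pi)\subseteq J$, $|K|\ge k$ and $g(K)\le\delta/2$, then
$\sum_{j\in J\setminus K}\bigl(g(K)-g(K\cup\{j\})\bigr)\ge\frac\delta2g(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We have $\ip\Sigma{\Pi-H}\ge\lambda_k\ip\Pi{I-H}-\lambda_{k+1}\ip{I-\Pi}H$, and both inner products equal $k-\ip\Pi H$. Also $\|\Pi-H\|_F^2\le2k-2\ip\Pi H$.

2. The matrices $P_K\Sigma P_K$ and $\Sigma^{1/2}P_K\Sigma^{1/2}$ have the same spectrum. Hence
\[
f(P_K\Sigma P_K)\ge\ip{\Sigma^{1/2}P_K\Sigma^{1/2}}\Pi=f(\Sigma)-\ip{P_{K^c}}{\Sigma\Pi},
\]
and $\Sigma\Pi\preceq\Pi$.

3. Write $g=g(K)$. Let $V$ hold $k$ orthonormal leading eigenvectors of $\Sigma$, and let $U$ hold those of $\Sigma_{K,K}$, padded with zeros. Put $\Lambda=V^T\Sigma V$, $M=U^T\Sigma U$, $O=V^TU$ and $Y=\Sigma U-UM$. The rows of $Y$ in $K$ vanish, and so do the rows of $V$ outside $J$. By part 1,
\[
\|P_{K^c}V\|_F^2\le k-\|O\|_F^2\le g/\delta\le1/2 .
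\]
As $\|O\|\le1$, this gives $\|O^{-1}\|\le\sqrt2$. Since $V^TY=\Lambda O-OM$,
\[
g=\tr\Lambda-\tr M=\tr(O^{-1}V^TY)\le\sqrt{2g/\delta}\ \|P_{J\setminus K}Y\|_F .
\]
Thus $\sum_{j\in J\setminus K}y_j^2\ge\delta g/2$, where $y_j=\|Y^Te_j\|_2$.

It remains to show that adding $j\notin K$ gains at least $y_j^2$. If $y_j>0$, the unit vector $u=UY^Te_j/y_j$ satisfies $e_j^T\Sigma u=y_j$. The largest eigenvalue $\mu\le1$ of the compression of $\Sigma$ to the span of $u$ and $e_j$ satisfies $(\mu-u^T\Sigma u)(\mu-\Sigma_{jj})=y_j^2$. So $\mu-u^T\Sigma u\ge y_j^2$. In an orthonormal basis of the range of $U$ that contains $u$, replace $u$ by the corresponding eigenvector.
\end{proof}

The last two lemmas serve the lower bound. The first says that a Wishart matrix is the sum of an independent positive semi-definite matrix and prescribed weak Gaussian spikes. When the $B_l$ are nested coordinate projectors, this is a classical property of Riesz distributions \cite{faraut}. We need arbitrary diagonal $B_l$.

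\begin{lemma}[Subtracting Spikes]\label{lem:subtract}
Let $B_1,\dots,B_N$ be diagonal $p\times p$ matrices with $0\preceq B_l\preceq I$. There is a random real matrix $\Omega\succeq0$ such that, for all real symmetric $x$ near $0$,
\[
\E e^{\tr(x\Omega)/2}=\det(I-x)^{-(p+N)}\prod_{l=1}^N\det(I-B_lx)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $R=(I-x)^{-1}$. For $B=\mathrm{diag}(b)$, multilinearity of the determinant in the rows gives
\[
\frac{\det(I-Bx)}{\det(I-x)}=\det\bigl(B+(I-B)R\bigr)=\sum_{K\subseteq\{1,\dots,p\}}\ \prod_{a\notin K}b_a\prod_{a\in K}(1-b_a)\ \det R_{K,K}.
\]
Each minor equals $\psi_K^*R^{\otimes|K|}\psi_K$, where $\psi_K$ is the normalised antisymmetric tensor of the basis vectors in $K$. Therefore
\[
\Psi(R):=\prod_{l=1}^N\frac{\det(I-B_lx)}{\det(I-x)}
\]
is a finite sum of terms $\psi^*R^{\otimes\ell}\psi$, with tensors $\psi$ that do not depend on $R$.

Let $G$ be a $p\times p$ matrix of independent standard complex Gaussians, and let $\Phi_\ell=\E(GG^*)^{\otimes\ell}$. This matrix is positive definite, because $G$ is almost surely invertible. By Wick's formula it is a linear combination of permutations of the tensor factors, so it commutes with $(R^{1/2})^{\otimes\ell}$. Hence the non-negative polynomial $h_\psi(G)=\|(G^*)^{\otimes\ell}\Phi_\ell^{-1/2}\psi\|_2^2$ satisfies
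\[
\E h_\psi(R^{1/2}G)=\psi^*\Phi_\ell^{-1/2}(R^{1/2})^{\otimes\ell}\,\Phi_\ell\,(R^{1/2})^{\otimes\ell}\Phi_\ell^{-1/2}\psi=\psi^*R^{\otimes\ell}\psi .
\]
Summing over the terms gives a polynomial $h\ge0$ with $\E h(R^{1/2}G)=\Psi(R)$. At $x=0$ this says $\E h(G)=1$. A Gaussian change of variables gives
\[
\E\bigl[h(G)e^{\tr(xGG^*)}\bigr]=(\det R)^p\,\Psi(R)=\det(I-x)^{-(p+N)}\prod_l\det(I-B_lx).
\]
Now draw $G$ with density $h$ relative to its Gaussian law, and draw $z_l\sim N(0,B_l)$ independently. Take $\Omega=2\,\mathrm{Re}(GG^*)+\sum_lz_lz_l^T$. The claim follows from $\tr(x\,\mathrm{Re}(GG^*))=\tr(xGG^*)$ and $\E e^{z_l^Txz_l/2}=\det(I-B_lx)^{-1/2}$.
\end{proof}

For a polynomial $r(T)=\sum_\alpha r_\alpha T^\alpha$, put $\|r\|_{\mathcal H}^2=\sum_\alpha\alpha!\,r_\alpha^2$. If $r(T)=\ip{\mathcal C}{T^{\otimes q}}$ for a tensor $\mathcal C$, then $\|r\|_{\mathcal H}^2$ is $q!$ times the squared Euclidean norm of the symmetrisation of $\mathcal C$. So
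\begin{equation}\label{eq:fock}
\|r\|_{\mathcal H}\le\sqrt{q!}\ \|\mathcal C\|_2 .
\end{equation}
The next lemma is the method of \cite{schrammwein,rush}, written with generating functions.

\begin{lemma}\label{lem:lowdeg}
Under both $\mathbb P$ and $\mathbb Q$, let $Y=U+G$, where $G$ is a standard Gaussian vector independent of $U$, and $U$ has a moment generating function near $0$. Let $r(T)=\E_{\mathbb P}e^{\ip TU}/\E_{\mathbb Q}e^{\ip TU}$, and let $r_{[1,\Delta]}$ be the part of its Taylor series of degrees $1$ to $\Delta$. Then every polynomial $\phi(Y)$ of degree at most $\Delta$ satisfies
\[
|\E_{\mathbb P}\phi-\E_{\mathbb Q}\phi|\le\|r_{[1,\Delta]}\|_{\mathcal H}\sqrt{\Var_{\mathbb Q}\phi}.
\]
\end{lemma}
\begin{proof}
We may assume $\E_{\mathbb Q}\phi=0$. Comparing coefficients in $\E_{\mathbb P}e^{\ip TY}=r(T)\E_{\mathbb Q}e^{\ip TY}$ gives $\E_{\mathbb P}\phi=\sum_\alpha r_\alpha\E_{\mathbb Q}\partial^\alpha\phi$. The Hermite expansion in $G$ and Jensen's inequality in $U$ give
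\[
\E_{\mathbb Q}\phi^2=\E_{\mathbb Q}\sum_\alpha\frac{(\E[\partial^\alpha\phi\mid U])^2}{\alpha!}\ge\sum_\alpha\frac{(\E_{\mathbb Q}\partial^\alpha\phi)^2}{\alpha!}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proofs of Main Theorems}\label{app:proofs}
\subsection{Proof of Lemma \ref{lem:key}}
\begin{proof}
\textsc{Step 1 (Clipping).} Since $|(\Sigma_i)_{ab}|\le1$, for every $q\ge1$,
\begin{equation}\label{eq:clip}
|(\bar S_i-S_i)_{ab}|\le\bigl(|(S_i-\Sigma_i)_{ab}|-1\bigr)_+\le|(S_i-\Sigma_i)_{ab}|^q .
\end{equation}
With $q=2D$, Lemma \ref{lem:cov} shows that the entries of the bias $B_i=\E\bar S_i-\Sigma_i$ are at most $C_Dn^{-D}$ in absolute value. With $q=2$, Minkowski's inequality shows that $(\E\|(\bar S_i-S_i)_{K,K}\|_F^D)^{1/D}\le C_Dr/n$ when $|K|=r$. Together with Lemma \ref{lem:cov}, this gives for $r\le n$
\begin{equation}\label{eq:trace}
\E\tr\bigl((W_i)_{K,K}^D\bigr)\le C_D\,r\,(r/n)^{D/2}.
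\end{equation}

\textsc{Step 2 (Concentration).} Let $S_i''$ be an independent copy of $S_i$, and let $\E''$ denote expectation over this copy only. Fix a monomial of degree $D$. The variables $W_i^\alpha$ and $\E''(\bar S_i-\bar S_i'')^\alpha$ have the same mean and are bounded by $4^D$. Clipping is $1$-Lipschitz, so H\"older's and Jensen's inequalities and Lemma \ref{lem:cov} bound their second moments by $C_Dn^{-D}$.

There are at most $p^{2D}$ monomials. By Bernstein's inequality and a union bound, with probability at least $1-p^{-2}$, for all of them both $\avg W_i^\alpha$ and $\avg\E''(\bar S_i-\bar S_i'')^\alpha$ are within
\[
C_D\Bigl(\sqrt{n^{-D}\log p/m}+\log p/m\Bigr)\le\rho/3
\]
of $\avg\E W_i^\alpha$. Here we used $m\ge n^D\log p$ and took $c_D$ large. We work on this event.

\textsc{Step 3 (Feasibility).} Define $\Lc_i(q)=\E''q(\bar S_i-\bar S_i''+B_i)$. This is a true expectation, and $\Lc_i(Z)=\bar S_i-\Sigma_i=E_i$. All the entries involved are bounded by $7$. Hence removing $B_i$ changes a monomial of degree $D$ by at most $C_Dn^{-D}\le\rho/3$. By Step 2, \eqref{eq:constraint} holds, which proves part 1.

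\textsc{Step 4 (Small Blocks).} Let $\Lc_1,\dots,\Lc_m$ be any solution of \eqref{eq:constraint}. The polynomial $\tr(Z_{K,K}^D)$ is a sum of $r^D$ monomials of degree $D$. By Lemma \ref{lem:jensen}, \eqref{eq:constraint} and Step 2,
\[
\avg\|(Z_i)_{K,K}\|^D\le\avg\Lc_i\bigl(\tr(Z_{K,K}^D)\bigr)\le\avg\E\tr\bigl((W_i)_{K,K}^D\bigr)+2\rho r^D .
\]
Since $\rho r^D=c_D(r/n)^D$ and $r\le n$, part 2 follows from \eqref{eq:trace}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:oracle} and Proposition \ref{prop:subspace}}
\begin{proof}[Proof of Theorem \ref{thm:oracle}]
We may assume $s\le n$, since $\OPT_s\le k$. Let $J$ attain $\OPT_s$, and let $H_i\in\F$ be supported in $J$ with $\ip{\Sigma_i}{H_i}=f(P_J\Sigma_iP_J)$. By part 1 of Lemma \ref{lem:key} and optimality in \eqref{eq:est},
\begin{align*}
\avg\ip{\Sigma_i}{\hat H_i}&\ge\min_{\Z}\avg\ip{\bar S_i-Z_i}{\hat H_i}\ge\min_{\Z}\avg\ip{\Sigma_i+E_i-Z_i}{H_i}\\
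&\ge\OPT_s-2k\max_{\Z}\avg\|(Z_i)_{J,J}\| .
\end{align*}
By part 2 and Jensen's inequality, the last maximum is at most $C_Ds^{1/D}\sqrt{s/n}$. The second claim follows from parts 1 and 2 of Lemma \ref{lem:geometry}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:subspace}]
We repeat the proof of Lemma \ref{lem:key} without clipping, so that $B_i=0$. By Chebyshev's inequality, the event of Step 2 fails with probability at most $C_Dp^{2D}n^{-D}/(m\rho^2)\le p^{-2}$. Step 3 then gives $(E_i)\in\Z$.

Write $P=UU^T$, where $U$ has $s\le n$ orthonormal columns. The absolute values of the coefficients of $\tr((U^TZU)^D)=\tr((PZ)^D)$ sum to at most $(\sum_{ab}|P_{ab}|)^D\le(p\sqrt s)^D$. As $\rho(p\sqrt s)^D=(s/n)^{D/2}$, Step 4 and Lemma \ref{lem:cov} give $\avg\|U^TZ_iU\|^D\le C_Ds(s/n)^{D/2}$ on $\Z$, for all $U$ at once. The proof of Theorem \ref{thm:oracle} now applies.
\end{proof}

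\subsection{Proof of Theorem \ref{thm:support}}
\begin{proof}
Constants $C$ may depend on $k,\delta,\eps,A$, and $s$ is large. Let $g_i$ be the function $g$ of task $i$. Put
\[
\beta=s^{-A-3},\quad r_1=\Bigl\lceil\frac{\log(k/\beta)}{\log(1+\delta/6)}\Bigr\rceil,\quad r_2=\Bigl\lceil\frac{2s}\delta\log\frac k\beta\Bigr\rceil,\quad\eta=\frac\delta{16r_1},\quad N=sr_1+r_2 .
\]
Then $N=O(s\log s)$, so $N\le n$. We work on the event of Lemma \ref{lem:key}. Note that $(y-\eta)_+\le\eta^{1-D}y^D$ for $y\ge0$, and that $\eps D/2>A+4$. Hence for all $(Z_i)\in\Z$, $|K|\le N$ and $t\in[0,1]^m$,
\begin{equation}\label{eq:weighted}
\avg t_i\bigl(k\|(Z_i)_{K,K}\|-\eta\bigr)\le C\eta^{1-D}N(N/n)^{D/2}\le\beta .
\end{equation}

\textsc{Step 1 (Covering Almost All Tasks).} Define $\Phi(K,x)=\avg(g_i(K)-x)_+$. Start from $K=\emptyset$ and $x=0$, and repeat the following round $r_1$ times. Put $b_i=f(P_K\bar S_iP_K)$ and solve
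\begin{equation}\label{eq:round}
\max_{t_i\in[0,1],\ H_i\in\F}\ \min_{(Z_i)\in\Z}\ \avg t_i\bigl(\ip{\bar S_i-Z_i}{H_i}-b_i-x-\eta\bigr).
\end{equation}
This is a convex program in the variables $(t_i,t_iH_i)$. Let $(t_i,H_i)$ be a solution, and let $T$ index the $s$ largest diagonal entries of $\avg t_iH_i$. Replace $(K,x)$ by $(K\cup T,x+4\eta)$.

To analyse a round, put
\[
d_i=\ip{\Sigma_i}{\Pi_i-H_i}\ge0,\qquad d=\avg t_id_i,\qquad a=\avg(1-t_i)(g_i(K)-x)_+ .
\]
We have $|b_i-f(P_K\Sigma_iP_K)|\le k\|(E_i)_{K,K}\|$. Taking $Z_i=E_i$ and using \eqref{eq:weighted}, the value of \eqref{eq:round} is at most
\[
\avg t_i(g_i(K)-x-d_i)+\beta\le\Phi(K,x)-a-d+\beta .
\]
On the other hand, consider the feasible point with matrices $\Pi_i$ and weights $\mathbf 1\{g_i(K)>x+4\eta\}$. Applying \eqref{eq:weighted} to $(E_i)_{J,J}$, $(Z_i)_{J,J}$ and $(E_i)_{K,K}$ shows that its value is at least $\Phi(K,x+4\eta)-3\beta$. Therefore
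\begin{equation}\label{eq:ad}
a+d\le\Phi(K,x)-\Phi(K,x+4\eta)+4\beta .
\end{equation}

By the choice of $T$, the inequality $P_{J^c}\preceq I-\Pi_i$ and part 1 of Lemma \ref{lem:geometry},
\[
\avg t_i\ip{P_{T^c}}{H_i}\le\avg t_i\ip{P_{J^c}}{H_i}\le d/\delta .
\]
By parts 1 and 2 of the same lemma, and since $H_i^2\preceq H_i$,
\[
g_i(K\cup T)\le\|P_{T^c}\Pi_i\|_F^2\le2\|P_{T^c}H_i\|_F^2+2\|\Pi_i-H_i\|_F^2\le2\ip{P_{T^c}}{H_i}+4d_i/\delta .
\]
Write $\Phi'=\Phi(K\cup T,x+4\eta)$. The last two displays give
\[
\Phi'\le a+\avg t_ig_i(K\cup T)\le(6/\delta)(a+d).
\]
Since $\Phi'\le\Phi(K,x+4\eta)$, inequality \eqref{eq:ad} yields $\Phi'\le(\Phi(K,x)+4\beta)/(1+\delta/6)$.

Initially $\Phi\le k$. After $r_1$ rounds we therefore have a set $K_0$ with $s\le|K_0|\le sr_1$ and $\Phi(K_0,\delta/4)\le25\beta/\delta$. By Markov's inequality,
\begin{equation}\label{eq:good}
g_i(K_0)\le\delta/2\quad\text{for all but a fraction }100\beta/\delta^2\text{ of the tasks.}
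\end{equation}

\textsc{Step 2 (Nearly Unbiased Estimates).} We use a Taylor expansion with an independent batch in each factor, as in \cite{koltli}. Fix a task and a non-random set $K$ with $k<|K|\le N$. Let $M=\Sigma_{K,K}$, and let $Q$ be a projector onto $k$ leading eigenvectors of $M$.

Take $D$ disjoint batches of $\lfloor n/D\rfloor$ samples, with sample covariances $M_0,\dots,M_{D-1}$ on $K$. Let $\Gamma$ be the circle with diameter $[c,3]$, where $c=\frac12(\lambda_k(M_0)+\lambda_{k+1}(M_0))$. With $R_z=(zI-M_0)^{-1}$, define for $h\in\{0,1\}$
\[
\tilde Q_h=\frac1{2\pi\mathrm i}\oint_\Gamma z^h\sum_{l=0}^{D-1}R_z(M_1-M_0)R_z\cdots(M_l-M_0)R_z\,dz ,
\]
where the term $l=0$ is $R_z$. This real matrix can be computed by residues in time $N^{O(D)}$. Put $\hat Q_h=\tilde Q_h$ if it is defined and has norm at most $2$, and $\hat Q_h=0$ otherwise.

We claim that $\|\E\hat Q_h-M^hQ\|\le C\beta$ if $g(K)\le\delta/2$. By interlacing, $\lambda_l(M)\le\lambda_l(\Sigma)$ for every $l$, and the first $k$ differences sum to $g(K)$. So $\lambda_k(M)-\lambda_{k+1}(M)\ge\delta/2$. Let $\theta=s^{-\eps/3}$. By Lemma \ref{lem:cov} with a large $q$, the event $\max_l\|M_l-M\|\le\theta$ fails with probability at most $\beta^2$.

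Condition on $M_0$ with $\|M_0-M\|\le\theta$. Then $\|R_z\|\le5/\delta$ on $\Gamma$, and $\Gamma$ encloses exactly the $k$ leading eigenvalues of both $M_0$ and $M$. By independence, the conditional mean of the sum in the integrand is $\sum_{l<D}(R_z(M-M_0))^lR_z$. This is the truncated Neumann series of $(zI-M)^{-1}$. By Cauchy's formula and Lemma \ref{lem:cov},
\[
\|\E[\tilde Q_h\mid M_0]-M^hQ\|\le C\theta^D\le C\beta,\qquad\E[\|\tilde Q_h\|^2\mid M_0]\le C .
\]
If all batches are within $\theta$ of $M$, then $\|\tilde Q_h\|\le1+C\theta\le2$, so $\hat Q_h=\tilde Q_h$. By Cauchy--Schwarz, the exceptional events change the mean by at most $C\beta$. This proves the claim.

The entries of $\hat Q_h$ lie in $[-2,2]$ and are independent across tasks. There are at most $2Np^N$ triples $(K,j,h)$, and $m\beta^2\ge s^{A+6}\log p$. By Hoeffding's inequality, with probability at least $1-p^{-2}$, every average $\avg(\hat Q_{h,i})_{jj}$ is within $\beta$ of its mean. With \eqref{eq:good}, we obtain for all $K\supseteq K_0$ with $|K|\le N$, all $j\in K$ and $h\in\{0,1\}$,
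\begin{equation}\label{eq:unbiased}
\bigl|\avg(\hat Q_{h,i}-M_i^hQ_i)_{jj}\bigr|\le C\beta .
\end{equation}

\textsc{Step 3 (Forward Selection).} The argument has the form of the greedy analysis in \cite{daskempe}. Let $G(K)=\avg g_i(K)$ and $\hat F(K)=\avg\tr\hat Q_{1,i}$, computed on $K$. By \eqref{eq:unbiased}, $\hat F(K)$ is within $CN\beta$ of $\avg f(\Sigma_i)-G(K)$.

Starting from $K_0$, add the variable $j$ that maximises $\hat F(K\cup\{j\})$. Do this $r_2$ times, or until no variable is left. By \eqref{eq:good} and part 3 of Lemma \ref{lem:geometry},
\[
\sum_{j\in J\setminus K}\bigl(G(K)-G(K\cup\{j\})\bigr)\ge\frac\delta2G(K)-C\beta .
\]
As $|J|\le s$, each step replaces $G(K)$ by at most $(1-\frac\delta{2s})G(K)+CN\beta$. The final set $K_1$ therefore satisfies $G(K_1)\le CsN\beta=o(s^{-A})$.

\textsc{Step 4 (Thresholding).} Let $Q_i$ be the projectors of Step 2 for $K_1$, padded with zeros, and put $q_j=\avg(Q_i)_{jj}$. A diagonal entry of a projector is the squared norm of the corresponding column. By the triangle inequality and part 1 of Lemma \ref{lem:geometry}, for every $j$,
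\[
\bigl(\sqrt{q_j}-\sqrt{w_j}\bigr)^2\le\avg\|Q_i-\Pi_i\|_F^2\le2G(K_1)/\delta=o(s^{-A}).
\]
If $w_j=0$, then $q_j=o(s^{-A})$. If $w_j\ge s^{-A}$, then $q_j\ge(1-o(1))s^{-A}$, and in particular $j\in K_1$. By \eqref{eq:unbiased}, the set
\[
\hat J=\{j\in K_1:\avg(\hat Q_{0,i})_{jj}\ge s^{-A}/2\}
\]
has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:novel}}
\begin{proof}
Apply Theorem \ref{thm:support} conditionally on the tasks. By Hoeffding's inequality, with probability at least $1-p^{-2}$, we also have $\E\Pi_{jj}\le w_j+s^{-A}$ for all $j\in J$. On both events, part 2 of Lemma \ref{lem:geometry} shows that the loss $g=g(\hat J)$ of the novel task satisfies $\E g\le2s^{1-A}$. Moreover $k\le|\hat J|\le s$, because $w_j\le1$ and $\sum_{j\in\hat J}w_j\ge k-s^{1-A}>k-1$.

Let $\Sigma$ and $S$ be the true and sample covariances of the novel task. Let $Q$ be a projector onto $k$ leading eigenvectors of $\Sigma_{\hat J,\hat J}$. Put $y=\|(S-\Sigma)_{\hat J,\hat J}\|$ and $d=\|\hat\Pi-\Pi\|_F$. By part 1 of Lemma \ref{lem:geometry} and the optimality of $\hat\Pi$,
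\[
\frac\delta2d^2\le g+\ip\Sigma{Q-\hat\Pi}\le g+\ip{S-\Sigma}{\hat\Pi-Q}\le g+\sqrt{2k}\,y\bigl(d+\sqrt{2g/\delta}\bigr).
\]
Thus $d^2\le C_{k,\delta}(y^2+g)$. For $n_0\ge s$, Lemma \ref{lem:cov} gives $\E y^2\le Cs/n_0$. For $n_0<s$, the claim follows from $d^2\le2k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Constants $C$ may depend on $\eps$. Put
\[
\gamma=\eps+\eps^2,\quad\pi=s/p,\quad d=\lfloor1/\gamma\rfloor,\quad L=\lceil\eps^{-3}\rceil,\quad\Theta=\lceil s^{\eps^5}\rceil,\quad\Delta=s^{\eps^2/4}.
\]
Then $1/\pi$ is an integer in $[s^\gamma,2s^\gamma]$. Also $1/\eps-2\le d\le L$ and $L+d\le2\eps^{-3}$.

\textsc{Step 1 (Extrapolation).} Let $B_J(u,t)=uI+t(P_J-\pi I)$. The sparse spike corresponds to $(u_0,t_0)=(\Theta,\Theta/\pi)$, for which $B_J(u_0,t_0)=\Theta P_J/\pi$. Let $(u_l,t_l)$, $1\le l\le Ld$, list the grid
\[
\Bigl\{\Bigl(\frac14+\frac b{4L},\ \frac a{4L}\Bigr):\ 0\le b<L,\ 0\le a<d\Bigr\},
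\]
where $a$ and $b$ are integers. At every grid point $0\preceq B_J(u_l,t_l)\preceq I$.

In the coordinates $(b,a)$, the point $(u_0,t_0)$ is an integer point. The Lagrange polynomials of consecutive integer nodes take integer values at integers, being products of two binomial coefficients up to sign. Interpolating in both variables gives integers $c_1,\dots,c_{Ld}$ such that, with $c_0=1$,
\begin{equation}\label{eq:cancel}
M_{b,a}:=\sum_{l\ge0}c_lu_l^bt_l^a=0\qquad\text{whenever }b<L\text{ and }a<d .
\end{equation}
The degrees of the Lagrange polynomials give
\begin{equation}\label{eq:N}
N:=\sum_{l\ge0}|c_l|\le C\Theta^{L+d}\pi^{-(d-1)}\le Cs^{2\eps^2+1-\gamma}\le Cs^{1-\eps/2}.
\end{equation}
In particular $N\le p$. For all $a,b\ge0$ we have $|M_{b,a}|\le N\Theta^{a+b}\pi^{-a}$.

\textsc{Step 2 (The Task Distributions).} Let $N_-=\sum_{c_l<0}|c_l|$. Under $\mu_0$, let $\Omega$ be a standard real Wishart matrix with $2(p+N_-)$ degrees of freedom. Then $\E e^{\tr(x\Omega)/2}=\det(I-x)^{-(p+N_-)}$. Under $\mu_J$, let $\Omega=z_0z_0^T+\Omega_++\Omega_-$, with the following independent terms.
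\begin{itemize}
\item The vector $z_0$ has law $N(0,B_J(u_0,t_0))$.
\item The matrix $\Omega_+$ is the sum, over $l\ge1$ with $c_l>0$, of $c_l$ independent terms $zz^T$ with $z\sim N(0,B_J(u_l,t_l))$.
\item The matrix $\Omega_-$ is given by Lemma \ref{lem:subtract}, applied to the matrices $B_J(u_l,t_l)$ with $c_l<0$, each repeated $|c_l|$ times.
\end{itemize}
In both cases put $\Sigma=I+\Omega/(\Theta p)$. By construction,
\begin{equation}\label{eq:ratio}
\frac{\E_{\mu_J}e^{\tr(x\Omega)/2}}{\E_{\mu_0}e^{\tr(x\Omega)/2}}=\prod_{l\ge0}\det\bigl(I-B_J(u_l,t_l)x\bigr)^{-c_l/2}.
\end{equation}

The vector $v=z_0/\sqrt{\Theta p}$ has law $N(0,P_J/s)$. Consider a matrix with $p$ rows and at most $4p$ columns, whose entries are independent centred Gaussians of variance at most $1$. Its norm is at most $C\sqrt p$ with probability at least $1-e^{-p}$. This bounds $\|\Omega_+\|$ and the norm of the null Wishart matrix by $Cp$. Adding the $N_-$ subtracted spikes back to $\Omega_-$, independently, gives a matrix with the moment generating function of the null Wishart matrix. Hence $\|\Omega_-\|\le Cp$ with the same probability. This proves part 1.

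\textsc{Step 3 (The Generating Function).} The $p\times n$ data matrix of task $i$ can be written as $U_i+G_i$. Here $G_i$ is standard Gaussian and, given $\Omega_i$, the columns of $U_i$ are independent $N(0,\Omega_i/(\Theta p))$. We apply Lemma \ref{lem:lowdeg} with $T=(T_1,\dots,T_m)$, where $T_i\in\R^{p\times n}$. Put $x_i=T_iT_i^T/(\Theta p)$. By \eqref{eq:ratio},
\[
r(T)=\E_J\exp\Bigl(\sum_{\ell\ge1}F_{J,\ell}(T)\Bigr),\qquad F_{J,\ell}(T)=\frac1{2\ell}\sum_{i=1}^m\sum_{l\ge0}c_l\tr\bigl((B_J(u_l,t_l)x_i)^\ell\bigr).
\]
For diagonal $B$, with the convention $j_{\ell+1}=j_1$,
\[
\tr\bigl((BT_iT_i^T)^\ell\bigr)=\sum_{j_1,\dots,j_\ell\le p}\ \sum_{h_1,\dots,h_\ell\le n}\ \prod_{e=1}^\ell B_{j_ej_e}(T_i)_{j_eh_e}(T_i)_{j_{e+1}h_e}.
\]
Reading the $2\ell$ factors of $T$ in this order writes $F_{J,\ell}(T)=\ip{\mathcal C_{J,\ell}}{T^{\otimes2\ell}}$. Distinct choices of $(i,j_1,\dots,j_\ell,h_1,\dots,h_\ell)$ occupy distinct entries of the tensor $\mathcal C_{J,\ell}$.

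For two supports put $\omega=|J\cap J'|-s^2/p$. Then $\tr(B_J(u,t)B_{J'}(u',t'))=puu'+tt'\omega$. Therefore
\begin{align}
\ip{\mathcal C_{J,\ell}}{\mathcal C_{J',\ell}}&=\frac{mn^\ell}{4\ell^2(\Theta p)^{2\ell}}\sum_{l,l'}c_lc_{l'}(pu_lu_{l'}+t_lt_{l'}\omega)^\ell\nonumber\\
&=\frac{mn^\ell}{4\ell^2(\Theta p)^{2\ell}}\sum_{a+b=\ell}\binom\ell ap^b\omega^aM_{b,a}^2=:\kappa_\ell(\omega).\label{eq:kappa}
\end{align}
The polynomial $\kappa_\ell$ has non-negative coefficients and degree at most $\ell$.

\textsc{Step 4 (Summing the Series).} Let $J$ and $J'$ be independent and uniform. Then $\omega$ is a centred hypergeometric variable, and Hoeffding's inequality gives $\bar\omega:=(\E|\omega|^\Delta)^{1/\Delta}\le C\sqrt{\Delta s}$.

Expand the exponential in $r$. The term indexed by $(\ell_1,\dots,\ell_q)$ has degree $2\ell$, where $\ell=\sum_e\ell_e$, and its coefficient tensor is $\frac1{q!}\E_J\bigotimes_e\mathcal C_{J,\ell_e}$. If $2\ell\le\Delta$, then by \eqref{eq:fock} its $\mathcal H$-norm is at most
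\[
\frac{\Delta^\ell}{q!}\Bigl(\E\prod_{e=1}^q\kappa_{\ell_e}(\omega)\Bigr)^{1/2}\le\frac1{q!}\prod_{e=1}^q\Delta^{\ell_e}\sqrt{\kappa_{\ell_e}(\bar\omega)} .
\]
By the triangle inequality,
\[
\|r_{[1,\Delta]}\|_{\mathcal H}\le e^\sigma-1,\qquad\sigma=\sum_{\ell\ge1}\Delta^\ell\sqrt{\kappa_\ell(\bar\omega)} .
\]

Put $y=\Delta\sqrt{2n/p}$ and $z=\Delta\sqrt{2n\bar\omega}/s$. Since $n\le s^{1+\eps}$,
\[
y^2\le2s^{-\eps^2/2},\qquad z^2\le C\Delta^{5/2}s^{-1/2+\eps}\le Cs^{-1/2+\gamma}.
\]
In particular $y,z\le1/2$. In \eqref{eq:kappa}, use $\binom\ell a\le2^\ell$, the bound on $|M_{b,a}|$ and the cancellation \eqref{eq:cancel}. This gives
\[
\sigma\le\sqrt m\,N\sum_{b\ge L\text{ or }a\ge d}y^bz^a\le4\sqrt m\,N\,(y^L+z^d).
\]
Now $y^{2L}\le Cs^{-1/(2\eps)}$ and $z^{2d}\le Cs^{1-d/2}\le Cs^{2-1/(2\eps)}$. By \eqref{eq:N} and the assumption on $m$,
\[
\sigma^2\le Cm\,s^{2-\eps}\,s^{2-1/(2\eps)}\le Cs^{-\eps}.
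\]
Lemma \ref{lem:lowdeg} now proves part 2.
\end{proof}

\end{document}
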